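# A Short Proof of Asymptotic Optimality for Quickest Detection of Dynamic Events in Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

An event spreads along the edges of a fixed finite network, and an alarm is wanted once it has reached $\eta$ nodes. The observations are independent, and at each affected node their density changes from a known $f_0$ to a known $f_1$, with positive and finite Kullback-Leibler divergence. Zou, Veeravalli, Li and Towsley proved that their S-CuSum and N-CuSum algorithms are first-order optimal for this problem as the false alarm rate tends to zero. A shorter, self-contained proof of both results is given, under the same assumptions. The lower and upper bounds on the delay are derived from the same high-probability event and the same counting inequality, applied at two window lengths. A single argument covers both algorithms. The resulting estimates are uniform in the propagation times.

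## 1 Introduction

Quickest change detection asks for a stopping rule that reacts soon after the distribution of a data stream changes and rarely stops before. Zou, Veeravalli, Li and Towsley [1] introduced a network version of this problem. An event reaches the nodes at unknown times, the affected nodes always form a connected set, and an alarm counts as false until $\eta$ nodes are affected. They proposed two rules built from the local CuSum statistics of Page [2]. The Spartan-CuSum (S-CuSum) rule ignores the graph, while the Network-CuSum (N-CuSum) rule uses it.

Their main result [1, Theorems 4 and 7] states that both rules attain the smallest possible delay to first order, and gives that delay explicitly. We give a simpler proof of this result in full.

### 1.1 Related Works

The only proof of these theorems that we know is the one in [1], which follows the method of Lai [3]. For the lower bound, it selects a change-point at which a false alarm is unlikely, changes measure at the stopping time, and applies a maximal law of large numbers. For the upper bound, it identifies the worst change-points and multiplies failure probabilities over blocks. This is done once for S-CuSum and again, with a case distinction, for N-CuSum. We keep three ideas from [1]: the false alarm scenario used in the lower bound, the pathwise ordering of the two rules, and the fact that a connected set of large local statistics survives the pruning in N-CuSum.

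The sum of the smallest local CuSum statistics was studied earlier by Fellouris, Bayraktar and Lai [4], for a simultaneous change with corrupt sensors. Our false alarm bound is not new. It is the argument of Mei [5], in the form of [4, Lemma 4], and we include it for completeness. Expressing the delay through the inverse of the accumulated information follows Liang, Tartakovsky and Veeravalli [6]. They treat a different rule, and their proofs also use a maximal inequality and blocks.

Our lower bound has close relatives for a single change. Ram and Ramdas [7] find Lai's change-point by summing over disjoint blocks, and then use a maximal strong law. Bhattacharyya and Ramdas [8] combine Markov's inequality, a change of measure over a window of fixed length, and a geometric survival bound. We use their first two steps and then sum over all change-points. Such sums were used to bound detection probabilities by Moustakides [9] for windows of length one, and by Tajer and Heydari [10] for general windows.

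### 1.2 Contributions

Our contribution is to reduce the whole delay analysis to one estimate. Let $T$ be the time needed to accumulate $\log\gamma$ units of information, where $\gamma$ is the required mean time to false alarm. Call a time window *typical* if every local log-likelihood ratio in it is close to its mean.

In a typical window slightly shorter than $T$, the likelihood ratio is much smaller than $\gamma$. In a typical window slightly longer than $T$, N-CuSum must stop, and hence so must S-CuSum. One counting inequality, Lemma 1, turns these two facts into the two delay bounds. The table shows what this replaces.

| Step in [1] | Replacement |
|---|---|
| Selecting a change-point by contradiction, (48) | Lemma 1 |
| Stopped likelihood ratio and maximal law of large numbers, (49)–(56) | The likelihood ratio at the end of the window |
| Identifying the worst change-points, and block products, (61)–(62) | Lemma 1 again |
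| Union bound over subsets and sample count by phases, (63)–(68) | Monotonicity of the statistic |
| Second delay analysis for N-CuSum, (73)–(92) | Not needed |

The asymptotic regime assumed in [1] plays no part in either bound. It is used only at the end, to evaluate $T$.

Besides Markov's inequality, we use two textbook facts. The first is the $L^1$ law of large numbers: if $\xi_1,\xi_2,\ldots$ are i.i.d. and integrable with mean $\mu$, then $\mathbb E|\xi_1+\cdots+\xi_n-n\mu|=o(n)$. The second, needed only for false alarms, is Ville's inequality: a nonnegative supermartingale started at $1$ reaches $e^x$ with probability at most $e^{-x}$.

### 1.3 Paper Organization

Section 2 states the model. Section 3 defines the algorithms and bounds their false alarm rate. Section 4 gives the delay bounds and the optimality theorem, and Section 5 records two further consequences. The delay bounds are proved in Appendices A–C.

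## 2 Problem Formulation

The model is that of [1]. Fix an undirected graph $G=(V,E)$ with $L$ nodes and an integer $1\le\eta\le L$. Node $i$ has a deterministic, unknown change-point $\nu_i\in\{1,2,\ldots,\infty\}$. The observations $X_i[k]$, $k\ge1$, are independent across nodes and times, with density $f_0$ for $k<\nu_i$ and $f_1$ for $k\ge\nu_i$. The only assumption on the densities is
$$0<I=\int f_1\log\frac{f_1}{f_0}<\infty .$$
We write $\mathbb P_{\boldsymbol\nu}$ and $\mathbb E_{\boldsymbol\nu}$ for probability and expectation under $\boldsymbol\nu=(\nu_i)_{i\in V}$.

At every time, the set of affected nodes is connected or empty. For the analysis, we number the nodes in the order in which they are affected, so that $\nu_1\le\cdots\le\nu_L$. We break ties so that

> $\{1,\ldots,j\}$ is connected whenever $\nu_j<\infty$.

This is possible because a connected set can be grown into any connected superset by adding one adjacent node at a time. The algorithms do not know this order.

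Let $\mathcal F_k$ be generated by the observations up to time $k$, and let $\tau\in\{1,2,\ldots,\infty\}$ be a stopping time. Its worst-case average run length (WARL) to false alarm is
$$\mathrm{WARL}(\tau)=\inf\big\{\mathbb E_{\boldsymbol\nu}[\tau]:\ \text{fewer than }\eta\text{ of the }\nu_i\text{ are finite}\big\}.\tag{1}$$

The propagation times are $d_i=\nu_{i+1}-\nu_i$, with $d_i=\infty$ if $\nu_{i+1}=\infty$ or $i=L$. For a given order of the nodes and a given $\boldsymbol D=(d_\eta,\ldots,d_{L-1})$, the worst-case average detection delay (WADD), in the sense of Pollak [11], is
$$J_{\boldsymbol D}(\tau)=\sup_{\nu_1\le\cdots\le\nu_\eta<\infty}\mathbb E_{\boldsymbol\nu}[\tau-\nu_\eta\mid\tau\ge\nu_\eta].\tag{2}$$
Conditioning events of probability zero are omitted from the supremum. The aim is to minimize $J_{\boldsymbol D}(\tau)$ subject to $\mathrm{WARL}(\tau)\ge\gamma$.

Our bounds do not depend on the order of the nodes, so they also hold if the supremum in (2) ranges over orders. They likewise hold whether or not (1) is restricted to connected events.

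**Notation**

Let $x^+=\max\{x,0\}$, and let empty sums be zero. The local log-likelihood ratios and CuSum statistics are
$$Z_i[j,k]=\sum_{s=j}^{k}\log\frac{f_1(X_i[s])}{f_0(X_i[s])},\qquad W_i[k]=\max_{1\le j\le k}Z_i[j,k].$$
Unless stated otherwise, limits are taken as $\gamma\to\infty$ with $G,\eta,f_0,f_1$ fixed. The vector $\boldsymbol D$ may depend on $\gamma$ in any way. We write $x\sim y$ if $x/y\to1$.

## 3 The Algorithms

### 3.1 S-CuSum and N-CuSum

For $C\subseteq V$, define
$$S_C[k]=\min_{B\subseteq V,\ |B|=\eta-1}\ \sum_{i\in C\setminus B}(W_i[k])^+ .\tag{3}$$
If $|C|\ge\eta$, this is the sum of the $|C|-\eta+1$ smallest values of $(W_i[k])^+$ on $C$. Otherwise it is zero. By (3), $S_C[k]$ is nondecreasing in the set $C$ and in each $W_i[k]$.

Fix a threshold $b>0$, and let $G'[k]$ be the subgraph induced on $\{i:W_i[k]>\log b\}$. The S-CuSum and N-CuSum rules are, respectively,
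$$\begin{aligned}\hat\tau(b)&=\inf\{k\ge1:S_V[k]\ge b\},\\ \bar\tau(b)&=\inf\{k\ge1:S_C[k]\ge b\text{ for some connected component }C\text{ of }G'[k]\}.\end{aligned}\tag{4}$$
Monotonicity in $C$ gives
$$\hat\tau(b)\le\bar\tau(b).\tag{5}$$

### 3.2 Lower Bound on the WARL

**Theorem 1.** *For every $b>0$,*
$$\mathrm{WARL}(\bar\tau(b))\ge\mathrm{WARL}(\hat\tau(b))\ge\frac{e^b}{2(1+b)^{L-\eta}}.\tag{6}$$

*Proof.* The first inequality follows from (5). For the second, take any $\boldsymbol\nu$ in (1) and a set $U$ of $L-\eta+1$ nodes that are never affected. By (3), $S_V[k]\le\sum_{i\in U}(W_i[k])^+$.

For $i\in U$ and fixed $k$, the sequence $\exp Z_i[k-j+1,k]$, $0\le j\le k$, is a nonnegative supermartingale started at $1$. Ville's inequality gives $\mathbb P_{\boldsymbol\nu}((W_i[k])^+\ge x)\le e^{-x}$. Since the nodes are independent, $S_V[k]$ is stochastically dominated by a sum of $L-\eta+1$ independent unit exponentials. Therefore
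$$\mathbb P_{\boldsymbol\nu}(\hat\tau(b)=k)\le e^{-b}\sum_{j=0}^{L-\eta}\frac{b^j}{j!}\le(1+b)^{L-\eta}e^{-b}=:q.$$
It follows that $\mathbb P_{\boldsymbol\nu}(\hat\tau(b)>x)\ge1-qx$ for $x\ge0$. Integrating over $[0,1/q]$ gives $\mathbb E_{\boldsymbol\nu}[\hat\tau(b)]\ge1/(2q)$. □

**Corollary 1.** *The threshold $b=\log\gamma+L\log\log\gamma$ satisfies $b\sim\log\gamma$, and gives both rules a WARL of at least $\gamma$ for all large $\gamma$.*

*Proof.* The numerator in (6) is $\gamma(\log\gamma)^L$, and the denominator is $O((\log\gamma)^{L-1})$. □

## 4 Asymptotic Analysis

Let $a_i=(\nu_i-\nu_\eta)^+$ be the lag of node $i$. The lags depend only on $\boldsymbol D$, and
$$0=a_1=\cdots=a_\eta\le a_{\eta+1}\le\cdots\le a_L\le\infty.$$
Define the accumulated information $g$ and the time $T=T(\gamma,\boldsymbol D)$ by
$$g(t)=I\sum_{i=\eta}^{L}(t-a_i)^+\quad(t\ge0),\qquad g(T)=\log\gamma.\tag{7}$$
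The function $g$ is continuous and piecewise linear, vanishes at $0$, and has slopes between $I$ and $LI$. Hence $T$ is well defined for $\gamma>1$, and
$$\frac{\log\gamma}{LI}\le T\le\frac{\log\gamma}{I}.\tag{8}$$
We show that $T$ is the optimal delay to first order.

### 4.1 Example: Three Nodes

If $L=3$ and $\eta=2$, then $g(t)=It+I(t-d_2)^+$, and
$$T=\min\Big\{\frac{\log\gamma}{I},\ \frac{d_2}{2}+\frac{\log\gamma}{2I}\Big\}.$$
The second term is the smaller one when the third node is affected early enough to contribute. These are the two cases of [1, Proposition 1].

### 4.2 Universal Lower Bound on the WADD

**Theorem 2.** *In the model of Section 2, uniformly in $\boldsymbol D$,*
$$\inf_{\tau:\mathrm{WARL}(\tau)\ge\gamma}J_{\boldsymbol D}(\tau)\ge T\,(1-o(1)).$$

*Proof.* See Appendix B. □

The idea is that a rule with smaller delay would often stop within a window in which the likelihood ratio is much smaller than $\gamma$. It would then stop too often when only $\eta-1$ nodes are affected.

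### 4.3 Upper Bound on the WADD

**Theorem 3.** *In the model of Section 2, let $b\sim\log\gamma$. Then, uniformly in $\boldsymbol D$ and in all stopping times $\tau\le\bar\tau(b)$,*
$$J_{\boldsymbol D}(\tau)\le T\,(1+o(1)).$$

*Proof.* See Appendix C. □

We state the bound for every $\tau\le\bar\tau(b)$ because the conditioning in (2) depends on $\tau$, so (5) alone does not order the two delays. The proof takes the nodes with lag less than $T$ and observes them for slightly longer than $T$. The extra time both absorbs the random fluctuations and lifts all of these nodes above the pruning level $\log b$.

### 4.4 Asymptotic Optimality of S-CuSum and N-CuSum

The asymptotic regime of [1] is
$$\frac{iI\,d_{\eta+i-1}}{\log\gamma}\to c_i\in[0,\infty],\qquad 1\le i\le L-\eta+1,\tag{9}$$
where $c_{L-\eta+1}=\infty$ because $d_L=\infty$. Let $h$ be the least index with $c_1+\cdots+c_h\ge1$. The next theorem contains [1, Theorems 4 and 7].

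**Theorem 4** (Asymptotic Optimality). *In the model of Section 2, let $\tau^*$ be either $\hat\tau(b)$ or $\bar\tau(b)$, where $b\sim\log\gamma$ and $\mathrm{WARL}(\tau^*)\ge\gamma$. Such thresholds exist by Corollary 1. Then, uniformly in $\boldsymbol D$,*
$$J_{\boldsymbol D}(\tau^*)\sim\inf_{\tau:\mathrm{WARL}(\tau)\ge\gamma}J_{\boldsymbol D}(\tau)\sim T.\tag{10}$$
*If (9) holds, then*
$$T\sim\log\gamma\left(\sum_{i=1}^{h-1}\frac{c_i}{iI}+\frac{1-\sum_{i=1}^{h-1}c_i}{hI}\right).\tag{11}$$

*Proof.* Theorems 2 and 3, together with (5), give (10).

For (11), note that $g$ has slopes $I,2I,\ldots$ on consecutive intervals of lengths $d_\eta,d_{\eta+1},\ldots$. Put $c=1-\sum_{i<h}c_i$, so that $0<c\le c_h$, and let
$$T'=\sum_{i<h}d_{\eta+i-1}+\min\Big\{d_{\eta+h-1},\ \frac{c\log\gamma}{hI}\Big\}.$$
By (9), the minimum is asymptotic to $c\log\gamma/(hI)$. Hence $T'$ is asymptotic to the right side of (11), and $g(T')/\log\gamma\to\sum_{i<h}c_i+c=1$. Since $g$ has slope at least $I$,
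$$|T-T'|\le|g(T)-g(T')|/I=o(\log\gamma).$$
Together with (8), this gives (11). □

## 5 Discussion

The proof gives two more facts without further work.

First, Theorem 4 also holds for Lorden's criterion [12], in which the conditional expectation in (2) is replaced by $\operatorname{ess\,sup}\mathbb E_{\boldsymbol\nu}[(\tau-\nu_\eta+1)^+\mid\mathcal F_{\nu_\eta-1}]$. This delay is at least (2), so the lower bound carries over. Appendix C applies unchanged after conditioning on any event of positive probability in $\mathcal F_{\nu_\eta-1}$, which gives the upper bound.

Second, the pruning level $\log b$ may be replaced by any deterministic level that is $o(b)$. Its value is used only in the inequality $\log b<r$ in Appendix C.

As in [1], the network is fixed and the result is of first order. We make no claim about second-order terms or about networks that grow with $\gamma$.

## A Two Useful Lemmas

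The first lemma converts a chance of stopping in every window into a bound on the mean. With $m=1$, it is essentially the contrapositive of the selection step in [3, Theorem 1].

**Lemma 1.** *Let $\tau$ be a random variable in $\{1,2,\ldots,\infty\}$, let $m,t\ge1$ be integers, and let $p>0$. If*
$$\mathbb P(k\le\tau<k+t)\ge p\,\mathbb P(\tau\ge k)\qquad\text{for all }k\ge m,$$
*then $\mathbb E[(\tau-m+1)^+]\le(t/p)\,\mathbb P(\tau\ge m)$.*

*Proof.* Sum over $k\ge m$. The right sides add up to $p\,\mathbb E[(\tau-m+1)^+]$. The left sides add up to at most $t\,\mathbb P(\tau\ge m)$, because $\tau$ lies in at most $t$ of the windows, and in none if $\tau<m$. □

For the rest of the paper, fix $0<\epsilon<1/(2L)$ and put $r=\epsilon\log\gamma$. Given an integer window length $t\ge1$, define
$$Y_i[k]=Z_i[k+a_i,\,k+t-1],\qquad A_k=\Big\{\sum_{i=1}^L\big|Y_i[k]-I(t-a_i)^+\big|\le r\Big\}.\tag{12}$$
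The event $A_k$ says that the window starting at $k$ is typical. It depends only on the observations at times $k,\ldots,k+t-1$. It is therefore independent of $\{\tau\ge k\}\in\mathcal F_{k-1}$ for every stopping time $\tau$.

**Lemma 2.** *There is $\delta=\delta(\gamma)\to0$, depending otherwise only on $\epsilon,L,f_0,f_1$, such that $\mathbb P_{\boldsymbol\nu}(A_k^c)\le\delta$ for all $\boldsymbol\nu$, all $k\ge\nu_\eta$, and all $1\le t\le2\log\gamma/I$.*

*Proof.* Since $k+a_i\ge\nu_i$, the variable $Y_i[k]$ is a sum of $(t-a_i)^+\le t$ i.i.d. post-change log-likelihood ratios, each of mean $I$. Let $e_n$ be the expected absolute deviation from $nI$ of a sum of $n$ such terms. The $L^1$ law of large numbers gives $e_n=o(n)$, and hence $\max_{n\le N}e_n=o(N)$ as $N\to\infty$. By Markov's inequality, we may take $\delta=(L/r)\max_{n\le2\log\gamma/I}e_n$. □

We use the two window lengths $t_-=\lfloor T-2r/I\rfloor$ and $t_+=\lceil T+2r/I\rceil$. By (8),
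$$(1-2L\epsilon)T-1\le t_-\le t_+\le(1+2L\epsilon)T+1.\tag{13}$$
For large $\gamma$, uniformly in $\boldsymbol D$, both lengths lie in $[1,2\log\gamma/I]$, so Lemma 2 applies to them.

## B Proof of Theorem 2

Take $t=t_-$. Let $\mathrm{WARL}(\tau)\ge\gamma$, and assume that $J=J_{\boldsymbol D}(\tau)$ is finite, since otherwise there is nothing to prove.

Let $\mathbb Q$ be the law under which nodes $1,\ldots,\eta-1$ are affected at time $1$ and no other node is ever affected. This set is connected or empty, so $\mathbb E_{\mathbb Q}[\tau]\ge\gamma$. For $k\ge1$, let $\mathbb P_k$ be the law under which, in addition, each node $i\ge\eta$ is affected at time $k+a_i$. This is one of the laws in (2), with $\nu_\eta=k$.

The laws $\mathbb P_k$ and $\mathbb Q$ agree on $\mathcal F_{k-1}$. Since $I<\infty$, the law $\mathbb P_k$ is absolutely continuous with respect to $\mathbb Q$ on $\mathcal F_{k+t-1}$, with density $\exp\sum_{i\ge\eta}Y_i[k]$. Since $g$ has slope at least $I$, we have $g(t)\le\log\gamma-2r$. On $A_k$, the density is therefore at most
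$$e^{g(t)+r}\le\gamma^{1-\epsilon}.\tag{14}$$

If $\tau\ge k$, then the rule outlasts the window, or the window is atypical, or the rule stops in a typical window. We bound these three cases by Markov's inequality, Lemma 2 and (14), respectively:
$$\begin{aligned}\mathbb Q(\tau\ge k)&=\mathbb P_k(\tau\ge k)\\&\le\mathbb P_k(\tau\ge k+t)+\mathbb P_k(\tau\ge k,\ A_k^c)+\mathbb P_k(k\le\tau<k+t,\ A_k)\\&\le(J/t+\delta)\,\mathbb Q(\tau\ge k)+\gamma^{1-\epsilon}\,\mathbb Q(k\le\tau<k+t).\end{aligned}$$

Put $p=(1-J/t-\delta)\gamma^{\epsilon-1}$. If $p>0$, Lemma 1 with $m=1$ gives $\gamma\le\mathbb E_{\mathbb Q}[\tau]\le t/p$. So $p\le t/\gamma$ whatever the sign of $p$, which rearranges to
$$J\ge t\,\big(1-\delta-t\gamma^{-\epsilon}\big).$$
The factor in parentheses tends to $1$, uniformly in $\tau$ and $\boldsymbol D$. By (13), $J\ge(1-2L\epsilon-o(1))\,T$. Since $\epsilon$ can be arbitrarily small, the theorem follows. □

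## C Proof of Theorem 3

Take $t=t_+$, and let $\gamma$ be so large that $\log b<r$, $b\le\log\gamma+r$ and $\delta<1$. Fix any $\boldsymbol\nu$ in (2) and any $k\ge\nu_\eta$. We first show that $\bar\tau(b)<k+t$ on $A_k$.

The set $H=\{i:a_i<T\}$ has the form $\{1,\ldots,j\}$ with $j\ge\eta$ and $\nu_j<\infty$, so it is connected. On $A_k$, every $i\in H$ satisfies
$$W_i[k+t-1]\ge Y_i[k]\ge I(t-a_i)-r\ge I(T-a_i)+r.\tag{15}$$
The right side exceeds $\log b$, so $H$ lies in a single component $C$ of $G'[k+t-1]$. The right side is also nonincreasing in $i$, so its $|H|-\eta+1$ smallest values are those with $i\ge\eta$. By the monotonicity of (3),
$$S_C[k+t-1]\ge S_H[k+t-1]\ge\sum_{i\in H,\ i\ge\eta}\big(I(T-a_i)+r\big)\ge g(T)+r\ge b.$$
Thus $\bar\tau(b)<k+t$ on $A_k$.

Now let $\tau\le\bar\tau(b)$ be a stopping time. By independence and Lemma 2, for every $k\ge\nu_\eta$,
$$\mathbb P_{\boldsymbol\nu}(k\le\tau<k+t)\ge\mathbb P_{\boldsymbol\nu}(\tau\ge k,\ A_k)\ge(1-\delta)\,\mathbb P_{\boldsymbol\nu}(\tau\ge k).$$
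Lemma 1 with $m=\nu_\eta$ gives
$$\mathbb E_{\boldsymbol\nu}[\tau-\nu_\eta+1\mid\tau\ge\nu_\eta]\le\frac{t}{1-\delta}.$$
Taking the supremum in (2) and using (13), we obtain $J_{\boldsymbol D}(\tau)\le(1+2L\epsilon+o(1))\,T$, uniformly in $\tau$ and $\boldsymbol D$. Since $\epsilon$ can be arbitrarily small, the theorem follows. □
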